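# Triangular limits of soft-constrained optimal transport onto singular targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport maps for the cost $\sum_i\epsilon^{i-1}(x_i-y_i)^2$, with a hard or soft target constraint, approach a Knothe–Rosenblatt (KR) map when the target has a density. We ask what they approach when the target lies on a lower-dimensional set. For a large class of targets, including piecewise analytic images of densities, the limit is another triangular map, which conditions on previous outputs instead of previous inputs. The Hölder exponents defining this class are sharp. On a graph of exact exponent $s\in(0,2)$, the limit ignores one input for $\lfloor s/(2-s)\rfloor$ components and then uses it again, provided $s/(2-s)$ is not an integer. On a $C^\infty$ surface in $\mathbb R^4$ with a smooth positive density, there may be no limit. Finally, the limit is the KR map for every target if and only if the source has independent coordinates.

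## 1. Introduction

A transport map turns samples from a source $\mu$ on $\mathbb R^d$ into samples from a target $\nu$, and optimal transport selects such a map by minimizing a cost. Following a conjecture of Brenier, Carlier, Galichon and Santambrogio [CGS10] studied costs that separate the scales of the coordinates, such as
$$c_\epsilon(x,y)=\|x-y\|_\epsilon^2=\sum_{i=1}^d\epsilon^{i-1}(x_i-y_i)^2. \tag{1}$$
They proved that the optimal map $T_\epsilon$ tends to the Knothe–Rosenblatt map $T_{\rm KR}$ [Kno57, Ros52] when the successive one-dimensional conditionals of $\mu$ and $\nu$ have no atoms. Baptista, Hoffmann, Nguyen and Zhang [BHNZ25] replaced the target constraint by a penalty,
$$T_{\epsilon,\lambda}=\operatorname*{arg\,min}_T\Big\{\lambda\mathcal D_{\rm KL}(T_\sharp\mu\|\nu)+\int c_\epsilon(x,T(x))\,d\mu\Big\}. \tag{2}$$
For absolutely continuous measures, they obtained $T_{\rm KR}$ by sending $\epsilon\to0$ and $\lambda\to\infty$ in either order.

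One motivation for combining a divergence with a transport cost is that the result stays finite for singular data, such as data on a manifold [BHNZ25, GKRZ24]. The convergence theorems generally exclude such targets. If $y_2=g(y_1)$ on the support of $\nu$, the second conditional is a Dirac mass. We therefore ask: *what do the maps (2) converge to when the target is singular?*

The answer depends on the smoothness of the support. Let $\mu$ be the law of $(\xi_1,\xi_2,\xi_2+\xi_3)$, where the $\xi_i$ are independent standard Gaussians with distribution function $\Phi$. Let $\nu$ be the law of $(U,g(U),U')$, where $U,U'$ are independent uniforms and $g$ is a Weierstrass function of Hölder exponent $s$. Our results give
$$(T_\epsilon)_3(x)\longrightarrow\begin{cases}\Phi(x_3-x_2),&0<s<1,\\ \Phi(x_3/\sqrt2),&1<s<2.\end{cases}$$
The first limit is the KR component. Thus it is the *rough* target that produces the KR map.

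The second limit belongs to a triangular map $T_{\rm lex}$ that ranks $x_k$ conditionally on the previous outputs. In Theorems 3.2 and 3.3 we show that $T_{\rm lex}$ is the limit whenever the conditional atoms of $\nu$ lie on sufficiently regular graphs. This gives the diagram
$$\begin{array}{ccc}T_{\epsilon,\lambda}&\xrightarrow{\ \lambda\to\infty\ }&T_\epsilon\\ {\scriptstyle\epsilon\to0}\big\downarrow&&\big\downarrow{\scriptstyle\epsilon\to0}\\ T_{{\rm lex},\lambda}&\xrightarrow{\ \lambda\to\infty\ }&T_{\rm lex}.\end{array}$$
The regularity required of coordinate $j$ is $2(d-j)/(d-j+1)$. In Theorem 4.2 we identify the limits on rougher graphs. They form a staircase from $T_{\rm KR}$ to $T_{\rm lex}$, which shows that each of these exponents is sharp. In Theorem 4.4 we construct a smooth surface on which $T_\epsilon$ does not converge.

The closest earlier work is [CGS10, Section 2]. It gives a planar example, with target on a segment, whose limit is not $T_{\rm KR}$. It also treats targets whose coordinates are all functions of the leading one. Backhoff, Beiglböck, Lin and Zalashko [BBLZ17] note the same obstruction and characterize $T_{\rm KR}$ for general targets through bicausality instead. Two-block versions of (1) are studied in [HHT23, BPB+24]; the dependence on smoothness found here needs three scales. The fibres of optimal maps onto lower-dimensional targets are studied in [CMP17], and [NP22] relates couplings along such fibres to the KR map. We know of no earlier identification of the limit for a general class of targets with conditional atoms, and of no earlier example of non-convergence.

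Our induction over coordinates follows [CGS10], [San15, Theorem 2.23] and [BHNZ25]. Those proofs invert the components already constructed, which is impossible here. We replace that step by two arguments. For regular graphs, we adapt Minty's change of variables [Min62] to obtain an almost volume-preserving map. For rough graphs, we use an approximate form of Zajíček's theorem that the kinks of a convex function lie on graphs of differences of convex functions [Zaj79]. See [Gig11] for the role of that theorem in optimal transport.

### 1.1. Organization

Section 2 defines the triangular maps and states the assumptions. Section 3 treats convergence to $T_{\rm lex}$, and Section 4 treats rough graphs and non-convergence. Section 5 discusses consequences and limitations. Appendix A proves Theorem 3.2, and Appendices B and C contain supporting results.

## 2. Background, Notation and Assumptions

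### 2.1. Formulations of Optimal Transport

The following assumption is in force throughout.

**Assumption 1.** The source $\mu$ is absolutely continuous with finite second moment. The target $\nu$ is a Borel probability measure on a cube $\Lambda=[-L,L]^d$.

For $\rho\in\mathcal P(\Lambda)$, let $K_\epsilon(\mu,\rho)$ be the minimum of $\int c_\epsilon\,d\gamma$ over the couplings $\gamma\in\Pi(\mu,\rho)$. Let $\langle\cdot,\cdot\rangle_\epsilon$ be the inner product associated with (1). We use four standard facts [Bre91], [San15, Chapters 1–2].

- **(F1)** For $\epsilon>0$, the optimal plan is unique and induced by a map. There is a finite convex function $\varphi$, with conjugate $\psi(y)=\sup_x\{\langle x,y\rangle_\epsilon-\varphi(x)\}$, such that $\Delta(x,y)=\varphi(x)+\psi(y)-\langle x,y\rangle_\epsilon\ge0$ satisfies
$$\int c_\epsilon\,d\gamma-K_\epsilon(\mu,\rho)=2\int\Delta\,d\gamma\qquad\text{for all }\gamma\in\Pi(\mu,\rho).$$
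- **(F2)** For fixed $\epsilon>0$, narrow convergence of targets in $\mathcal P(\Lambda)$ implies convergence of the optimal maps in $L^2(\mu)$.
- **(F3)** For a continuous cost $c$ and compactly supported marginals, an optimal plan exists. Any two points of its support satisfy $c(x,y)+c(x',y')\le c(x,y')+c(x',y)$.
- **(F4)** On the line, the quantile coupling is the only coupling with monotone support. It uniquely minimizes the quadratic cost, and it minimizes the cost $|x-y|$.

For $0\le\epsilon\le1$, with $c_0=(x_1-y_1)^2$, consider
$$\mathcal F_{\epsilon,\lambda}(\rho)=\lambda\mathcal D_{\rm KL}(\rho\|\nu)+K_\epsilon(\mu,\rho).$$
This functional is lower semicontinuous on the compact set $\mathcal P(\Lambda)$ and strictly convex where finite. It therefore has a unique minimizer $\nu_{\epsilon,\lambda}$. For $\epsilon>0$, the solution of (2) is the optimal map from $\mu$ to $\nu_{\epsilon,\lambda}$. We set $\nu_\lambda=\nu_{0,\lambda}$.

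### 2.2. Triangular Maps and Assumptions

Let $X\sim\mu$, and write $\mu^{1:k},\nu^{1:k}$ for the marginals on the first $k$ coordinates. Let $\nu_{y_{<k}}\in\mathcal P([-L,L])$ be the conditional law of $y_k$ given $y_{<k}$, with quantile function $Q_k(\cdot\,|\,y_{<k})$. The set of conditional atoms is
$$\mathcal A_k=\{y_{1:k}:\nu_{y_{<k}}(\{y_k\})>0\}.$$

Suppose that $S$ pushes $\mu^{1:k-1}$ to $\nu^{1:k-1}$. There are two natural ways to rank the next input:
$$\begin{aligned}V_k^{\rm in}(x_{1:k})&=\mathbb P(X_k\le x_k\mid X_{<k}=x_{<k}),\\ V_k^{\rm out}(x_{1:k})&=\mathbb P(X_k\le x_k\mid S(X_{<k})=S(x_{<k})).\end{aligned}$$
Both conditional laws are absolutely continuous, the second being a mixture of laws of the first kind. Hence both ranks are uniform and independent of $S(X_{<k})$. With either choice,
$$T_k(x_{1:k})=Q_k\big(V_k(x_{1:k})\,\big|\,S(x_{<k})\big)$$
extends $S$ to a map from $\mu^{1:k}$ to $\nu^{1:k}$. We call these the *input rule* and the *output rule*.

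**Definition 2.1.** The map $T_{\rm KR}$ uses the input rule at every step. The *lexicographic map* $T_{\rm lex}$ uses the output rule at every step.

**Lemma 2.2.** *Consider the couplings $(X_{1:k},Y_{1:k})$ of $\mu^{1:k}$ and $\nu^{1:k}$ with $Y_{<k}=S(X_{<k})$.*

1. *The output rule gives the unique minimizer of $\mathbb E|X_k-Y_k|^2$.*
2. *Under the further constraint $\operatorname{Law}(Y_k\mid X_{<k})=\nu_{S(X_{<k})}$, the input rule gives the unique minimizer.*
3. *Under the output rule, $X_k$ is a.s. a Borel function of $Y_{1:k}$ on the event $\{Y_{1:k}\notin\mathcal A_k\}$.*

*Proof.* For part 1, condition on $Y_{<k}$. For part 2, condition on $X_{<k}$. In each case the conditional laws of $X_k$ and $Y_k$ are prescribed, so (F4) applies. On the event in part 3, $V_k^{\rm out}=\nu_{Y_{<k}}((-\infty,Y_k])$. Applying the conditional quantile function of $X_k$ given $Y_{<k}$ recovers $X_k$ a.s. ∎

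By part 1, $T_{\rm lex}$ minimizes the vector $(\int|x_k-y_k|^2d\gamma)_{k\le d}$ in lexicographic order, which explains its name.

For integers $m\ge1$, put
$$s_m=\frac{2m}{m+1},\qquad\text{so that}\qquad s>s_m\iff\frac{s}{2-s}>m\quad(0<s<2). \tag{3}$$
For $1\le s<2$, the little Hölder class $c^s$ consists of the $C^1$ functions with $|\nabla g(t)-\nabla g(t')|=o(|t-t'|^{s-1})$ locally uniformly. In particular, $c^1=C^1$. These classes decrease with $s$ and are closed under composition.

**Assumption 2.** For each $2\le j\le d-1$, the set $\mathcal A_j$ is covered, up to a $\nu^{1:j}$-null set, by countably many graphs $\{y_j=g(y_{<j})\}$ with $g\in c^{s_{d-j}}(\mathbb R^{j-1})$.

For comparison, the hypothesis on the target in [CGS10, Theorem 2.1] is that $\mathcal A_1,\dots,\mathcal A_{d-1}$ are null.

### 2.3. Notation

We write $\mathcal U$ for the uniform law on $[0,1]$, $|B|$ for Lebesgue measure, and $\|\sigma\|_{\rm TV}$ for the total mass of $|\sigma|$. The symbols $c_\epsilon$, $\|\cdot\|_\epsilon$ and $\langle\cdot,\cdot\rangle_\epsilon$ are also used for subsets of the coordinates, each keeping its weight. For a continuous function $g$ on $\mathbb R^n$, set
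$$\beta_g(r)=\sup_{t\in[-L,L]^n}\ \inf_{\ell\text{ affine}}\ \sup_{B(t,r)}|g-\ell|.$$
Taylor's formula gives $\beta_g(r)=o(r^s)$ for $g\in c^s$. Constants $C$ never depend on $\epsilon$.

## 3. Lexicographic Maps via Soft Constraints

### 3.1. Statement of Main Results

This section contains three results.

1. Theorem 3.2 identifies the limit of the hard-constrained maps, allowing the target to vary with $\epsilon$.
2. Theorem 3.3 deduces the iterated and joint limits of the soft-constrained maps.
3. Corollary 3.4 characterizes the sources for which the limit is always the KR map.

The induction requires a statement about plans that are only nearly optimal.

**Definition 3.1.** Let $\epsilon\to0$ along a sequence, and let $\nu_\epsilon\in\mathcal P(\Lambda)$ converge to $\nu$ in total variation. Plans $\gamma_\epsilon\in\Pi(\mu^{1:k},\nu_\epsilon^{1:k})$ are *almost optimal at level $k$* if
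$$e_k(\gamma_\epsilon):=\int c_\epsilon\,d\gamma_\epsilon-K_\epsilon(\mu^{1:k},\nu_\epsilon^{1:k})=o(\epsilon^{k-1}).$$
A map $S$ from $\mu^{1:k}$ to $\nu^{1:k}$ is *attracting* if, for all such sequences, $\gamma_\epsilon$ converges narrowly to $({\rm id},S)_\sharp\mu^{1:k}$.

The first marginal is fixed and the second has bounded support. By Lusin's theorem, this convergence is therefore equivalent to $\int|y-S(x)|^2d\gamma_\epsilon\to0$.

Let $\bar\gamma_\epsilon$ be the projection of $\gamma_\epsilon$ to level $k-1$. Any plan at level $k-1$ extends to level $k$ by attaching the conditional laws, at an extra cost of at most $C\epsilon^{k-1}$. Thus
$$e_{k-1}(\bar\gamma_\epsilon)\le e_k(\gamma_\epsilon)+C\epsilon^{k-1}. \tag{4}$$
In particular, projections of almost optimal plans are almost optimal.

### 3.2. Convergence of the hard-constrained maps

**Theorem 3.2** (From OT to the lexicographic map). *Suppose that $\nu$ satisfies Assumption 2, or that $\mu$ is a product measure. Then $T_{\rm lex}$ is attracting. In particular, if $\nu_\epsilon\in\mathcal P(\Lambda)$ and $\|\nu_\epsilon-\nu\|_{\rm TV}\to0$, the $c_\epsilon$-optimal maps from $\mu$ to $\nu_\epsilon$ converge to $T_{\rm lex}$ in $L^2(\mu)$.*

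Assumption 2 is empty when $d=2$, so the theorem covers every planar target. By Proposition B.2, it also covers piecewise analytic images of densities in any dimension. Examples are discrete measures, densities on analytic submanifolds, and images of densities under ReLU networks.

*Proof sketch.* Suppose the first $k-1$ components converge. By Lemma 2.2, it suffices to build a competitor that nearly follows the output rule in coordinate $k$ and loses only $o(\epsilon^{k-1})$ in the earlier coordinates. The obstacle is that the fine position of $y_{<k}$ could reveal inputs that the limiting map discards. We smooth the graphs in Assumption 2 within the permitted loss and solve the smoothed problem. Its output then depends on the discarded inputs only through a small, almost volume-preserving change of variables. The complete proof is in Appendix A.

### 3.3. Convergence of the soft-constrained maps

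**Theorem 3.3.** *Under the hypotheses of Theorem 3.2, let $T_{{\rm lex},\lambda}$ be the lexicographic map from $\mu$ to $\nu_\lambda$. The following limits hold in $L^2(\mu)$.*

1. *For each $\lambda>0$, $T_{\epsilon,\lambda}\to T_{{\rm lex},\lambda}$ as $\epsilon\to0$.*
2. *$T_{\epsilon,\lambda}\to T_{\rm lex}$ as $(\epsilon,\lambda)\to(0,\infty)$, with no relation between the parameters. Both iterated limits also equal $T_{\rm lex}$.*

*Proof.* By Lemma B.1, the density $d\nu_\lambda/d\nu$ depends only on $y_1$. Hence $\nu_\lambda$ inherits Assumption 2 from $\nu$. The same lemma gives $\nu_{\epsilon,\lambda}\to\nu_\lambda$ in total variation in the first regime, and $\nu_{\epsilon,\lambda}\to\nu$ in the second. Theorem 3.2 yields part 1 and the joint limit. The inner limits exist by part 1 and (F2), so the iterated limits equal the joint limit. ∎

**Corollary 3.4.** *The convergence $T_\epsilon\to T_{\rm KR}$ holds for every compactly supported target if and only if $\mu$ is a product measure.*

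*Proof.* For a product source the two rules agree, and Theorem 3.2 applies.

Conversely, let $\nu$ be uniform on the segment $[0,1]$ of the $k$-th axis. Assumption 2 holds, so $T_{\rm KR}=T_{\rm lex}$. Their $k$-th components are $V_k^{\rm in}$ and $F(x_k)$, where $F$ is the distribution function of $X_k$. Thus $F(X_k)$ is independent of $X_{<k}$, and so is $X_k=F^{-1}(F(X_k))$. This holds for every $k$. ∎

## 4. Rough Targets and Failure of Convergence

We now consider targets that violate Assumption 2, beginning with graphs that are equally rough at every place and scale.

**Definition 4.1.** A continuous function $g\colon\mathbb R\to\mathbb R$ has *exact exponent* $s\in(0,2)$ if there are $c,C>0$ such that
$$c|H|^s\le\inf_{\ell\text{ affine}}\sup_H|g-\ell|\le C|H|^s$$
for every compact interval $H$ of length at most one.

Weierstrass functions provide examples for every $s$; see Lemma C.3.

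**Theorem 4.2** (A staircase of triangular limits). *Let $2\le j\le d-1$. Suppose that $\nu$ is concentrated on $\{y_j=g(y_{j-1})\}$ and that the law of $(y_i)_{i\ne j}$ is absolutely continuous. Let $g$ have exact exponent $s\notin\{s_1,\dots,s_{d-j}\}$. Define $T^{(s)}$ by using, in component $k$,*
$$\text{the output rule if }k<j+\frac s{2-s},\qquad\text{the input rule if }k>j+\frac s{2-s}.$$
*Then $T^{(s)}$ is attracting, so $T_\epsilon\to T^{(s)}$ in $L^2(\mu)$. Theorem 3.3 holds with the corresponding maps $T^{(s)}$ in place of the lexicographic maps.*

*Proof.* The conditionals $\nu_{y_{<i}}$ are atomless for $i\ne j$. The first component is attracting by (F4). Suppose that $S=T^{(s)}_{<k}$ is attracting.

If $k<j+s/(2-s)$, all previous components use the output rule. By Lemma 2.2, $S(X_{<k})$ determines $X_i$ for every $i<k$ with $i\neq j$. Apply Proposition A.3 with one sheet, taking $J=\emptyset$ if $k\le j$ and $J=\{j\}$ otherwise. In the second case, (3) gives the required bound $\beta_g(r)=O(r^s)=o(r^{s_{k-j}})$.

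Now let $m=k-j>s/(2-s)$, so that $s<s_m$. We apply Proposition C.1. For each $i<k$ and $M>0$, we must show that the sets
$$\{y_{<k}:|\epsilon^{i-1}y_i-(a-b)(y_{<k})|\le M\epsilon^{k-1}\} \tag{5}$$
have uniformly vanishing $\nu^{1:k-1}$-measure. Here $a,b$ range over the convex functions that do not depend on $y_i$ and are $M\epsilon^{l-1}$-Lipschitz in each $y_l$.

*The case $i\ne j$.* Setting the coordinates after $y_i$ to zero changes $a-b$ by at most $C\epsilon^i$ on the cube. There, (5) implies $|y_i-h(y_{<i})|\le C\epsilon$ for some function $h$. Its measure is at most
$$\int\sup_{z\in\mathbb R}\nu_{y_{<i}}([z-C\epsilon,z+C\epsilon])\,d\nu(y),$$
which tends to zero by dominated convergence.

*The case $i=j$.* Fix the free coordinates other than $t=y_{j-1}$ and divide by $\epsilon^{j-2}$. By Fubini's theorem and absolute continuity, it suffices to prove
$$\big|\{t\in[-L,L]:|\epsilon g(t)-(a-b)(t)|\le M\epsilon^{m+1}\}\big|\to0, \tag{6}$$
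uniformly over convex $M$-Lipschitz functions $a,b$ on $\mathbb R$.

Cover $[-L,L]$ by consecutive intervals of length $r=\epsilon^{(m+1)/2}$, and fix $N$. The right derivative of $a+b$ increases by at most $4M$ in total. The intervals on which it increases by more than $Nr$ therefore have total length at most $4M/N$. On each remaining interval, $a-b$ is within $Nr^2$ of an affine function. There, the inequality in (6) implies
$$|g-\ell|\le(M+N)r^2/\epsilon=(M+N)r^{s_m}=o(r^s)$$
for some affine $\ell$. By Lemma C.2, this holds on a uniformly vanishing fraction of the interval. Letting $\epsilon\to0$ and then $N\to\infty$ proves (6) and completes the induction.

Since $\nu_\lambda\ll\nu$, it satisfies the same hypotheses, and the proof of Theorem 3.3 applies. ∎

As long as the output rule is used, the previous outputs generate the same $\sigma$-field as the previous inputs other than $X_j$. Thus $T^{(s)}$ ignores $x_j$ in the $\lfloor s/(2-s)\rfloor$ components after the $j$-th, and conditions on it in all later ones. It equals $T_{\rm KR}$ for $s<1$ and $T_{\rm lex}$ for $s>s_{d-j}$. The transitions occur at $s=1,\frac43,\frac32,\frac85,\dots$

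**Corollary 4.3** (Sharpness). *For each $j$, there is a Gaussian source for which the $d-j+1$ possible switching indices in Theorem 4.2 define distinct maps. Consequently, Theorem 3.2 fails if any one of the classes $c^{s_{d-j}}$ in Assumption 2 is replaced by a Hölder class of smaller exponent.*

*Proof.* Take independent standard Gaussians $\xi_k$. Set $X_k=\xi_k$ for $k\le j$ and $X_k=\xi_j+\xi_k$ for $k>j$. At the first index $k>j$ where two of the maps use different rules, $V_k^{\rm in}=\Phi(x_k-x_j)$, whereas $V_k^{\rm out}$ does not depend on $x_j$. Since $Q_k$ is strictly increasing, the maps differ. For the last assertion, take the function of Lemma C.3 with $s$ slightly below $s_{d-j}$. ∎

Assumption 2 concerns graphs over the *preceding* coordinates. Analytic submanifolds satisfy it automatically. Smooth submanifolds need not, and convergence itself can then fail.

**Theorem 4.4** (A smooth surface with no limit). *Let $\mu$ have density $1+\frac12(2x_2-1)(2x_3-1)$ on $[0,1]^4$. For $h\in C^\infty([0,1];\mathbb R^2)$, let $\nu$ be the image of the uniform law on $[0,1]^2$ under the embedding*
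$$(t,v)\mapsto(h_1(t),h_2(t),v,t).$$
*There are functions $h$, arbitrarily close to zero in $C^\infty$, for which the optimal plans $\gamma_\epsilon$ have no narrow limit as $\epsilon\to0$.*

*Proof.* Let $\mathsf C\subset[0,1]$ be a symmetric Cantor set of measure $1-\eta$, where $\eta=1/100$. Its $2^n$ pieces of generation $n$ have equal measure. Let $\mathcal X_0$ be the space of smooth maps $h$ that are locally constant near $\mathsf C$. Its closure $\mathcal X$ in $C^\infty$ is completely metrizable. By (F2),
$$D_\epsilon(h)=\int|x_3-y_3|\,d\gamma_\epsilon$$
is continuous on $\mathcal X$ for each $\epsilon>0$.

*The contribution of an atom.* Let $S$ be the lexicographic map between $\mu^{1:2}$ and $\nu^{1:2}$. It is attracting by the planar case of Theorem 3.2. Let $p$ be an atom of $\nu^{1:2}$. Since $X_1,X_2$ are independent uniforms, $\{S=p\}$ is, up to a null set, a rectangle $A_p\times B_p$ with $A_p=\{S_1=p_1\}$. By (4) and Lemma A.1, the events $\{(T_\epsilon)_{1:2}=p\}$ and $\{S=p\}$ differ by $\mu$-measure $o(1)$.

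Restrict $\gamma_\epsilon$ to $\{y_{1:2}=p\}$ and normalize. The $y_3$-marginal is uniform. The $x_3$-marginal tends to the law with density $1+(m_p-\frac12)(2x_3-1)$, where $m_p$ is the midpoint of $B_p$. By (F3), any two support points satisfy $(x_3-x_3')(y_3-y_3')\ge-\epsilon$. The $(x_3,y_3)$-marginal therefore tends to the monotone coupling. The two distribution functions differ by $(m_p-\frac12)(x^2-x)$, so the contribution of $p$ to $D_\epsilon(h)$ tends to
$$\tfrac16|A_p||B_p|\,\big|m_p-\tfrac12\big|. \tag{7}$$

*Two dense classes.* Each $h\in\mathcal X_0$ is constant on the pieces of generation $n-1$ for some $n$. Using cutoff functions, we can perturb its values $p$ on the pieces of generation $n$ independently. Hence both of the following classes are dense in $\mathcal X$.

In the first class, the $2^n$ values have distinct first coordinates. The intervals $A_p$ are then disjoint, and $\sum_p|A_p||B_p|\ge1-\eta$. Since $|m_p-\frac12|\le(1-|B_p|)/2$, the terms (7) sum to at most $\eta/12$. The remaining mass is at most $\eta$. Thus $\limsup D_\epsilon(h)<0.02$.

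In the second class, the values are distinct, and two of them share a first coordinate exactly when their pieces have the same parent. A pair of siblings $p,p'$ has a common interval $A$ and disjoint intervals $B_p,B_{p'}$. Each rectangle has area at least $\kappa=2^{-n}(1-\eta)$, so $|m_p-m_{p'}|\ge\kappa/|A|$. By (7), the pair contributes at least $\kappa^2/(6|A|)$. The $2^{n-1}$ intervals $A$ are disjoint, so the Cauchy–Schwarz inequality gives
$$\liminf D_\epsilon(h)\ge\frac{(2^{n-1}\kappa)^2}{6}=\frac{(1-\eta)^2}{24}>0.04.$$

For each $N$, the sets $\bigcup_{\epsilon<1/N}\{D_\epsilon<0.02\}$ and $\bigcup_{\epsilon<1/N}\{D_\epsilon>0.04\}$ are therefore open and dense. By Baire's theorem, the intersection of all these sets is dense in $\mathcal X$. For $h$ in this intersection, $D_\epsilon(h)$ does not converge. ∎

For these targets the joint limit of $T_{\epsilon,\lambda}$ also fails to exist, because $T_{\epsilon,\lambda}\to T_\epsilon$ as $\lambda\to\infty$. With the fourth coordinate deleted, the same proof gives non-convergence in $\mathbb R^3$ for a smooth image of the square. By Theorem 3.2, three is the smallest possible dimension.

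## 5. Discussion

Corollary 3.4 gives a reason to use a product reference, such as the standard Gaussian, when approximating KR maps through (2). With such a reference, no regularity of the compactly supported target is needed. With a dependent reference, the limit can depend on the Hölder exponent of the support, or fail to exist. The convergence results also apply to the flows $(1-t)\,{\rm id}+tT_{\epsilon,\lambda}$ of the dynamic formulation, which converge in $L^2(\mu)$ together with their time derivatives.

Assumption 2 is sharp on the Hölder scale, but it is not a necessary condition for a given pair of measures. We have not determined the behavior at the critical exact exponents $s=s_m$, and we prove no rates for the maps.

## Appendix A. Proof of Theorem 3.2

**Lemma A.1.** *Suppose that $Z$ has a fixed law $\rho$, that $Z_\epsilon-Z\to0$ in probability, and that $\operatorname{Law}(Z_\epsilon)\to\rho$ in total variation. Then $h(Z_\epsilon)-h(Z)\to0$ in probability for every real Borel function $h$.*

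*Proof.* By Lusin's theorem, $h$ agrees with a compactly supported continuous function outside a set of arbitrarily small $\rho$-measure. The probability that $Z_\epsilon$ lies in this set tends to that measure. ∎

In Lemma A.2 and Proposition A.3, $S$ is attracting at level $k-1$ and $\gamma_\epsilon$ is almost optimal at level $k$. A bar denotes the first $k-1$ coordinates or the corresponding marginal, and $X=(\bar X,X_k)\sim\mu^{1:k}$.

**Lemma A.2** (Competitors). *Let $V$ be $V_k^{\rm in}$ or $V_k^{\rm out}$. Suppose that $X$ can be coupled with $\bar Z_\epsilon\sim\bar\nu_\epsilon$ and $U_\epsilon\in[0,1]$ so that*

- *(a) $\mathbb E\,c_\epsilon(\bar X,\bar Z_\epsilon)\le\int c_\epsilon\,d\bar\gamma_\epsilon+o(\epsilon^{k-1})$;*
- *(b) $U_\epsilon-V(X)\to0$ in probability;*
- *(c) $\operatorname{Law}(\bar Z_\epsilon,U_\epsilon)\to\bar\nu\otimes\mathcal U$ in total variation.*

*Then*
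$$\limsup_{\epsilon\to0}\int|x_k-y_k|^2d\gamma_\epsilon\le\mathbb E\big|X_k-Q_k(V(X)\,|\,S(\bar X))\big|^2. \tag{8}$$
*For $V=V_k^{\rm in}$, such a coupling always exists.*

*Proof.* By (a) and (4), the law of $(\bar X,\bar Z_\epsilon)$ is almost optimal at level $k-1$. Hence $\bar Z_\epsilon-S(\bar X)\to0$ in probability. Put $Z_{\epsilon,k}=Q_k(U_\epsilon|\bar Z_\epsilon)$. Lemma A.1 gives $Z_{\epsilon,k}-Q_k(V(X)|S(\bar X))\to0$ in probability, and therefore in $L^2$.

By (c), the law of $(\bar Z_\epsilon,Z_{\epsilon,k})$ is within $o(1)$ of $\nu_\epsilon^{1:k}$ in total variation. The two laws have the same marginal $\bar\nu_\epsilon$. By maximally coupling their conditionals, we can alter $Z_{\epsilon,k}$ alone, with probability $o(1)$, so that the law becomes exactly $\nu_\epsilon^{1:k}$. Almost optimality then gives
$$\int c_\epsilon\,d\bar\gamma_\epsilon+\epsilon^{k-1}\!\int|x_k-y_k|^2d\gamma_\epsilon\le\mathbb E\,c_\epsilon(\bar X,\bar Z_\epsilon)+\epsilon^{k-1}\mathbb E|X_k-Z_{\epsilon,k}|^2+o(\epsilon^{k-1}).$$
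Together with (a), this proves (8).

For the input rule, take $(\bar X,\bar Z_\epsilon)\sim\bar\gamma_\epsilon$, and draw $X_k$ conditionally independently of $\bar Z_\epsilon$ given $\bar X$. Then $U_\epsilon=V_k^{\rm in}(X)$ is uniform and independent of $\bar Z_\epsilon$. ∎

**Proposition A.3** (Criterion for the output rule). *Suppose that $\bar\nu$ is concentrated on countably many disjoint Borel sets $\Sigma\subset[-L,L]^{k-1}$, called sheets. Suppose each sheet has a partition $\{1,\dots,k-1\}=I\sqcup J$ with the following properties.*

- *(i) For $j\in J$, we have $y_j=g_j((y_i)_{i\in I,\,i<j})$ on $\Sigma$, where $g_j$ is continuous and $\beta_{g_j}(r)=o(r^{s_{k-j}})$.*
- *(ii) On the event $\{S(\bar X)\in\Sigma\}$, the vector $X_I$ is a.s. a Borel function of $S(\bar X)$.*

*Then the extension of $S$ by the output rule is attracting.*

*Proof.* We construct the coupling of Lemma A.2 for $V=V_k^{\rm out}$. On a given sheet, write $z=x_I$, $u=x_J$ and $t=y_I$. Either index set may be empty.

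**Step 1: Smoothing a sheet.** For $j\in J$, convolve $g_j$ with a smooth even probability kernel supported in the ball of radius $r=\epsilon^{(k-j+1)/2}$. Call the result $g_j^\epsilon$. Convolution preserves affine functions, and $r^{s_{k-j}}=\epsilon^{k-j}$. Uniformly on the cube, we obtain
$$|g_j^\epsilon-g_j|\le2\beta_{g_j}(r)=o(\epsilon^{k-j}),\qquad|D^2g_j^\epsilon|\le Cr^{-2}\beta_{g_j}(r)=o(\epsilon^{-1}). \tag{9}$$
Also, $|\nabla g_j^\epsilon|\le C(\sup|g_j^\epsilon|+\sup|D^2g_j^\epsilon|)=o(\epsilon^{-1})$ there.

Set $G_u(t)=\sum_{j\in J}\epsilon^{j-1}u_jg_j^\epsilon(t)$. Its gradient $\nabla_\epsilon G_u$ with respect to $\langle\cdot,\cdot\rangle_\epsilon$ has components $\sum_j\epsilon^{j-i}u_j\partial_ig_j^\epsilon$. The function $g_j^\epsilon$ involves only indices $i<j$, for which $\epsilon^{j-1}\le\epsilon\cdot\epsilon^{i-1}$. We can therefore choose $R_\epsilon\to\infty$ slowly, and positive $\theta=\theta_\epsilon\to0$, such that
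$$|\nabla_\epsilon G_u|\le\theta^2,\qquad|D^2G_u[\xi,\xi]|\le\theta^2\|\xi\|_\epsilon^2 \tag{10}$$
on the cube, for all $|u|\le R_\epsilon$ and all $\xi$.

Take the restriction of $\bar\gamma_\epsilon$ to $\{|\bar x|\le R_\epsilon\}\times\Sigma$. Replace it by a plan with the same marginals that maximizes the integral of $\langle z,t\rangle_\epsilon+G_u(t)$. On $\Sigma$, this integrand differs from $\langle\bar x,\bar y\rangle_\epsilon$ by at most $|\bar x|\,o(\epsilon^{k-1})$, by (9). The replacement therefore raises the $c_\epsilon$-cost by at most $o(\epsilon^{k-1})$.

Fix $N$ and make this replacement on the first $N$ sheets. Let $(\bar X,\bar Z_\epsilon)$ have the resulting law, and draw $X_k$ from its conditional law given $\bar X$. Condition (a) holds, so $\bar Z_\epsilon-S(\bar X)\to0$ in probability. For each of the $N$ sheets, put
$$E=\{S(\bar X)\in\Sigma\},\qquad E_\epsilon=E\cap\{\bar Z_\epsilon\in\Sigma,\ |\bar X|\le R_\epsilon\}.$$
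Lemma A.1 gives $\mathbb P(E\setminus E_\epsilon)\to0$ and $\mathbb P(\{\bar Z_\epsilon\in\Sigma\}\setminus E_\epsilon)\to0$.

**Step 2: A change of variables.** On the compact support of the replacement plan, define
$$p=z+\nabla_\epsilon G_u(t)+\theta t.$$
Then $|p-z|\le C\theta$. By (F3), any two points of this support satisfy
$$\langle z-z',t-t'\rangle_\epsilon+G_u(t)-G_u(t')+G_{u'}(t')-G_{u'}(t)\ge0. \tag{11}$$
Expand $G_u$ at $t$ and $G_{u'}$ at $t'$. By (10),
$$\langle p-p',t-t'\rangle_\epsilon\ge(\theta-\theta^2)\|t-t'\|_\epsilon^2.$$
Hence $t$ is a Lipschitz function of $p$ alone. By (i), $\bar Z_\epsilon$ is a Borel function of $p$ on $E_\epsilon$.

When $u=u'$, (11) says that $\langle z-z',t-t'\rangle_\epsilon\ge0$. The number $n=\|z-z'+\theta(t-t')\|_\epsilon$ then dominates both $\|z-z'\|_\epsilon$ and $\theta\|t-t'\|_\epsilon$. Using (10) again,
$$\|p-p'\|_\epsilon\ge n-\theta^2\|t-t'\|_\epsilon\ge(1-\theta)n\ge(1-\theta)\|z-z'\|_\epsilon.$$
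Thus $\Theta\colon(p,u,x_k)\mapsto(z,u,x_k)$ is well defined on the set of attained pairs $(p,u)$ times $\mathbb R$. It is continuous by compactness, and it moves points by at most $C\theta$. For fixed $(u,x_k)$, it is $(1-\theta)^{-1}$-Lipschitz in the Euclidean norm $\|\cdot\|_\epsilon$. Fubini's theorem gives
$$|\Theta(B)|\le(1-\theta)^{-d}|B| \tag{12}$$
for every Borel set $B$, where $\Theta$ is applied to the part of $B$ in its domain.

**Step 3: The change of variables almost preserves the source.** On each event $E_\epsilon$, let $\tilde X$ be $X$ with $X_I$ replaced by $p$. Elsewhere, set $\tilde X=X$. Let $f_E$ be the density of the subprobability $\mathbb P(X\in\cdot\,,E)$.

Take $0\le h\in C_c(\mathbb R^k)$ and put $h_\theta(x)=\sup_{|x'-x|\le C\theta}h(x')$. For $a>0$, we have $\Theta(B)\cap\{h>a\}\subset\Theta(B\cap\{h_\theta>a\})$. Integrating (12) over $a$ gives
$$\mathbb P(\tilde X\in B,E_\epsilon)\le\int_{\Theta(B)}f_E\le\|f_E-h\|_1+(1-\theta)^{-d}\int_Bh_\theta.$$
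Now $h_\theta\to h$ in $L^1$, and $h$ can be taken arbitrarily close to $f_E$. Hence $\mathbb P(\tilde X\in B,E_\epsilon)\le\int_Bf_E+o(1)$, uniformly in $B$. The total masses also converge, so
$$\mathbb P(\tilde X\in\cdot\,,E_\epsilon)\longrightarrow f_E\,dx\quad\text{in total variation}. \tag{13}$$
It follows that $\operatorname{Law}(\tilde X)\to\mu^{1:k}$ in total variation. By Lemma A.1, $U_\epsilon=V(\tilde X)$ satisfies (b).

**Step 4: Asymptotic independence.** The rank $V(X)$ is uniform and independent of $S(\bar X)$. By (ii), the image of $f_E\,dx$ under $x\mapsto(x_I,V(x))$ is therefore a product measure with second factor $\mathcal U$.

On $E_\epsilon$, Step 2 shows that $\bar Z_\epsilon$ is a function of $\tilde X_I$. By (13), the subprobability $\mathbb P((\bar Z_\epsilon,U_\epsilon)\in\cdot\,,E_\epsilon)$ is within $o(1)$, in total variation, of a product with second factor $\mathcal U$. Its first marginal tends to $\bar\nu|_\Sigma$ in total variation by Step 1. Hence it tends to $\bar\nu|_\Sigma\otimes\mathcal U$.

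Summing over the $N$ sheets proves (c), up to an error of at most twice the mass of the other sheets. Letting $N\to\infty$ sufficiently slowly as $\epsilon\to0$ gives (a), (b) and (c) together.

**Step 5: Conclusion.** The plans $\gamma_\epsilon$ are tight. Every limit point couples $\mu^{1:k}$ and $\nu^{1:k}$, and satisfies $\bar y=S(\bar x)$ by (4). By (8) and lower semicontinuity, its $k$-th cost is at most that of the output rule. Lemma 2.2 identifies it with the output rule. ∎

*Proof of Theorem 3.2.* At level one, limit points of almost optimal plans are optimal, so the monotone map is attracting. Suppose that $S=(T_{\rm lex})_{<k}$ is attracting.

If $\mu$ is a product, then $V_k^{\rm in}=V_k^{\rm out}$. Lemma A.2 gives (8), and Step 5 above applies.

Under Assumption 2, partition the cube according to the set $J=\{j<k:y_{1:j}\in\mathcal A_j\}$. Refine the partition by recording, for each $j\in J$, the first covering graph that contains $y_{1:j}$. For $j=1$, these graphs are the countably many points of $\mathcal A_1$. This gives countably many sheets of full total measure.

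On each sheet, successive substitution expresses $y_j$, for $j\in J$, through the coordinates $y_i$ with $i\in I$ and $i<j$. Since $s_{d-j}$ decreases with $j$, the resulting function lies in $c^{s_{d-j}}\subset c^{s_{k-j}}$. This proves (i). Part 3 of Lemma 2.2 proves (ii), and Proposition A.3 completes the induction. ∎

## Appendix B. Supporting results for Section 3

**Lemma B.1.** *Let $M_0=\int\sup_{y\in\Lambda}|x-y|^2d\mu$. For $0\le\epsilon\le1$,*
$$\|\nu_{\epsilon,\lambda}-\nu\|_{\rm TV}^2\le\frac{2M_0}\lambda,\qquad\|\nu_{\epsilon,\lambda}-\nu_\lambda\|_{\rm TV}^2\le\frac{4M_0\epsilon}\lambda.$$
*Moreover, $d\nu_\lambda/d\nu$ depends only on $y_1$.*

*Proof.* Comparison with $\nu$ gives $\lambda\mathcal D_{\rm KL}(\nu_{\epsilon,\lambda}\|\nu)\le M_0$. Pinsker's inequality yields the first bound.

Put $\rho=\nu_{\epsilon,\lambda}$ and $\sigma=(\rho+\nu_\lambda)/2$. Since $0\le\mathcal F_{\epsilon,\lambda}-\mathcal F_{0,\lambda}\le M_0\epsilon$, minimality and the convexity of $K_0(\mu,\cdot)$ give
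$$\begin{aligned}M_0\epsilon&\ge\mathcal F_{0,\lambda}(\rho)+\mathcal F_{0,\lambda}(\nu_\lambda)-2\mathcal F_{0,\lambda}(\sigma)\\&\ge\lambda\big[\mathcal D_{\rm KL}(\rho\|\sigma)+\mathcal D_{\rm KL}(\nu_\lambda\|\sigma)\big]\ge\tfrac\lambda4\|\rho-\nu_\lambda\|_{\rm TV}^2.\end{aligned}$$
Finally, $K_0(\mu,\cdot)$ depends only on the first marginal. By the chain rule for relative entropy, $\nu_\lambda$ has the same conditional law given $y_1$ as $\nu$. ∎

**Proposition B.2.** *Let $\nu=\Psi_\sharp\rho$, where $\rho$ is absolutely continuous on $\mathbb R^n$ and $\Psi$ is real analytic on an open set of full $\rho$-measure. Then Assumption 2 holds.*

*Proof.* Fix $j$ and a connected component of the open set. The ranks of $D\Psi_{<j}$ and $D\Psi_{1:j}$ attain their maxima outside the zero set of a nonzero analytic function, which is null. We apply the constant rank theorem near each remaining point.

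If the two ranks agree, then locally $\Psi_j=g(\Psi_{<j})$ with $g$ smooth. After shrinking the neighbourhood, a cutoff makes $g$ globally defined.

Otherwise, there are local coordinates $(a,b,c)$ in which $\Psi_{<j}$ depends only on $a$ and $\Psi_j=b$. A probability measure has only countably many atoms. Hence $\Psi_{1:j}^{-1}(\mathcal A_j)$ has countable sections in the variable $b$, and is null in this neighbourhood.

Countably many such neighbourhoods cover $\rho$-almost every point. ∎

## Appendix C. Supporting results for Section 4

**Proposition C.1** (Criterion for the input rule). *Let $S$ be attracting at level $k-1$. Suppose that, for every $i<k$ and $M>0$,*
$$\sup_{a,b}\ \bar\nu\big\{|\epsilon^{i-1}y_i-(a-b)(\bar y)|\le M\epsilon^{k-1}\big\}\to0.$$
*The supremum is over convex functions $a,b$ on $\mathbb R^{k-1}$ that do not depend on $y_i$ and are $M\epsilon^{l-1}$-Lipschitz in each $y_l$. Then the extension of $S$ by the input rule is attracting.*

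*Proof.* Let $(X,Y)\sim\gamma_\epsilon$ be almost optimal at level $k$. Take $\varphi,\psi,\Delta$ from (F1) for $\bar\mu$ and $\bar\nu_\epsilon$. By (4), $\mathbb E\Delta(\bar X,\bar Y)\le C\epsilon^{k-1}$. For an integer $R\ge1$, define the convex set
$$\mathcal N(y)=\{x\in[-R,R]^{k-1}:\Delta(x,y)\le R\epsilon^{k-1}\}.$$
Markov's inequality gives $\mathbb P(\bar X\notin\mathcal N(\bar Y))\le C/R$, with $C$ independent of $R$.

Suppose that two points of $\mathcal N(y)$ differ by more than $2/R$ in coordinate $i$. By convexity, $\mathcal N(y)$ meets two hyperplanes $x_i=u$ and $x_i=u'=u+1/R$, with $u,u'\in R^{-1}\mathbb Z\cap[-R,R]$. Define
$$a_u(y)=\max\Big\{\sum_{l\ne i}\epsilon^{l-1}x_ly_l-\varphi(x):x\in[-R,R]^{k-1},\ x_i=u\Big\}.$$
This function is convex, independent of $y_i$, and $R\epsilon^{l-1}$-Lipschitz in $y_l$. The minimum of $\Delta(\cdot,y)$ on the corresponding slice of $[-R,R]^{k-1}$ is
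$$\psi(y)-\epsilon^{i-1}uy_i-a_u(y)\in[0,R\epsilon^{k-1}].$$
The same holds for $u'$. Subtracting gives
$$|\epsilon^{i-1}y_i-(Ra_u-Ra_{u'})(y)|\le R^2\epsilon^{k-1}.$$
There are finitely many pairs $(i,u)$. By the hypothesis with $M=R^2$ and total variation convergence, $\mathcal N(\bar Y)$ has $\ell^\infty$-diameter at most $2/R$ with probability $1-o(1)$.

Draw $\bar X'$ from the conditional law of $\bar X$ given $\bar Y$, conditionally independently of $(X,Y_k)$. We have shown that
$$\limsup_{\epsilon\to0}\mathbb P(|\bar X-\bar X'|_\infty>2/R)\le2C/R.$$
Hence $\bar X-\bar X'\to0$ in probability. For bounded Lipschitz functions $\alpha,\chi$,
$$\begin{aligned}\mathbb E[\alpha(\bar X)\chi(Y_k)]&=\mathbb E[\alpha(\bar X')\chi(Y_k)]+o(1)\\&=\mathbb E\big[\alpha(\bar X)\,\mathbb E(\chi(Y_k)\mid\bar Y)\big]+o(1)\\&=\mathbb E\Big[\alpha(\bar X)\int\chi\,d\nu_{S(\bar X)}\Big]+o(1).\end{aligned}$$
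The last step uses Lemma A.1 and the bound $\mathbb E\|\operatorname{Law}(Y_k|\bar Y)-\nu_{\bar Y}\|_{\rm TV}\le2\|\nu_\epsilon-\nu\|_{\rm TV}$.

Every limit point of $\gamma_\epsilon$ thus satisfies the constraint in part 2 of Lemma 2.2. By Lemma A.2, its $k$-th cost is at most that of the input rule. It therefore equals the input rule. ∎

**Lemma C.2.** *If $g$ has exact exponent $s$, there is a function $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$, such that*
$$\big|\{t\in H:|g(t)-\ell(t)|\le\delta|H|^s\}\big|\le\omega(\delta)|H|$$
*for every affine $\ell$ and every interval $H$ of length at most one.*

*Proof.* With $c,C$ as in Definition 4.1, choose an integer $N$ with $CN^{-s}\le c/8$. Split $H$ into $N$ equal intervals. One of them, $H'$, contains a point where $|g-\ell|\ge c|H|^s$.

On $H'$, the function $g-\ell$ is within $\frac c8|H|^s$ of an affine function. The maximum modulus of this affine function is at least $\frac{7c}8|H|^s$ and is attained at an endpoint. On the adjacent quarter of $H'$, its modulus is at least half that maximum. Hence $|g-\ell|>\frac c4|H|^s$ on one of $4N$ equal subintervals of $H$.

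Discard that subinterval and repeat on each of the others. After $n$ steps, the remaining length is $(1-\frac1{4N})^n|H|$. On everything discarded, $|g-\ell|>\frac c4(4N)^{-ns}|H|^s$. This proves the claim. ∎

We end with a classical property of Weierstrass functions.

**Lemma C.3.** *For $0<s<2$ and sufficiently large $q$, the function $g(t)=\sum_{n\ge0}q^{-ns}\cos(q^nt)$ has exact exponent $s$. It belongs to the Hölder class $C^s$ when $s\ne1$.*

*Proof.* Fix an interval of length $r\le1$. Replace the terms with $q^n\le1/r$ by their tangent lines at a point of the interval, and drop the others. The error is $O(r^s)$. Splitting the series for $g$ or $g'$ at the same frequency gives the Hölder bound.

For the lower bound, take the least $n$ such that $h=\pi q^{-n}\le r/3$. The interval contains $t-h,t,t+h$ for some $t\in h\mathbb Z$. The $n$-th term contributes $\pm4q^{-ns}$ to $g(t+h)-2g(t)+g(t-h)$. In absolute value, the other terms contribute at most
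$$q^{-ns}\Big(\frac4{q^s-1}+\frac{\pi^2}{q^{2-s}-1}\Big)\le2q^{-ns}$$
for large $q$. Second differences vanish on affine functions, so every affine approximation has error at least $q^{-ns}/2\ge\frac12(r/(3\pi q))^s$. ∎
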